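# On the Limits of Basis Design in Two-Layer Kolmogorov-Arnold Networks with First-Layer Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide two-layer Kolmogorov-Arnold Network (KAN) learns quickly when its labels align with the top eigenvectors of the KAN Tangent Kernel (KAN-TK). This kernel depends on the basis functions, and the Kolmogorov-Arnold theorem suggests that a well-chosen basis should suit any target. We ask whether it does. If the first-layer coefficients are initialized as random signs, the answer is yes: every continuous target has a basis under which infinite-width gradient descent converges linearly.

Our main result is that, under the usual Gaussian initialization, the answer is no in every dimension $d\ge2$. We give an explicit ridge function $h(x_1+\dots+x_d)$ of smoothness $s$ whose squared error, averaged over $t$ steps, is at least $t^{-2s/(d-1)-o(1)}$ for every basis. The basis may be tuned to the target and may contain any number of functions, and its inner functions need not be continuous. For $s\le\min\{1,(d-1)/2\}$ we construct a basis that attains this rate. The best basis for this function of a single linear form therefore removes exactly one of the $d$ dimensions.

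## 1 Introduction

The Kolmogorov-Arnold theorem writes every continuous function on a cube using only addition and continuous univariate functions (Kolmogorov, 1957). KANs turn this representation into an architecture by expanding each univariate function in a basis (Liu et al., 2025). Their main theoretical appeal is that a target with a regular representation of this kind can be approximated at a rate independent of the dimension.

Much of the work on KANs concerns the choice of basis. Splines have been replaced by radial basis functions (Li, 2024), wavelets (Bozorgasl & Chen, 2024) and many other families, and the scale of the basis has been studied as a design parameter (Noorizadegan et al., 2026).

Convergence theory, in contrast, takes the basis as given. Gao & Tan (2025) analyze wide two-layer KANs through the tangent kernel of Jacot et al. (2018). Wang et al. (2026) obtain guarantees at polylogarithmic width under a margin assumption on that kernel. Our starting point is the work of Eshtehardian, Yassaee & Khalaj (2026), who train Gaussian first-layer coefficients beneath a frozen layer of random signs. Following Arora et al. (2019), they express the error through the projections of the labels onto the eigenvectors of the KAN-TK, and they distinguish fast *structured* labels from slow random ones.

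That distinction is relative to a basis, which leads to our question: **can every target be made structured by choosing the basis?** Known lower bounds do not decide this. Those for kernel methods fix the features first and then find a hard target (Barron, 1993; E & Wojtowytsch, 2021). Those for superpositions require smooth or spline components (Vitushkin, 1954; Ni et al., 2026). Here the target comes first, and the basis may be as irregular as Kolmogorov's functions. We obtain four results:

- Under sign initialization, the Kolmogorov-Arnold theorem carries over to the tangent kernel (Proposition 3.1).
- Under Gaussian initialization, we prove a lower bound that is computed from the labels and holds for all bases at once (Theorem 4.1).
- One explicit KAN of width one suffers the curse of dimensionality under every basis (Theorem 4.4).
- The exponent is sharp. A single inner function per coordinate and a single outer function attain it (Theorem 4.5).

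## 2 Preliminaries and Setup

### 2.1 The Two-Layer KAN Architecture

Inputs follow a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_d$ on $[0,1]^d$. A **basis** consists of bounded measurable inner maps $\varphi_1,\dots,\varphi_d:[0,1]\to\mathbb R^g$ and a $C^1$ outer map $\psi:\mathbb R\to\mathbb R^g$ with bounded derivative. The integer $g$ is arbitrary. With $\Phi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d))\in\mathbb R^{gd}$, the network is

$$F_\alpha(x)=\frac1{\sqrt m}\sum_{p=1}^m\big\langle\beta_p,\psi(\langle\alpha_p,\Phi(x)\rangle)\big\rangle .$$

The $\beta_p$ are independent, uniform in $\{\pm1\}^g$, and frozen. The $\alpha_p$ start as independent copies of a random vector $w=(w_1,\dots,w_d)$, with $w_k\in\mathbb R^g$, and are trained. The model of Eshtehardian et al. (2026) is the case in which all edges share one twice differentiable basis.

### 2.2 Training Dynamics and Problem Formulation

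Write $z_x=\langle w,\Phi(x)\rangle$. The KAN-TK is

$$K(x,x')=\langle\Phi(x),\Phi(x')\rangle\;\mathbb E\langle\psi'(z_x),\psi'(z_{x'})\rangle .$$

Its integral operator on complex $L^2(\mu)$ is $T=JJ^*$, where, for square-integrable $\theta(w)$,

$$(J\theta)(x)=\mathbb E\langle\theta(w),\psi'(z_x)\otimes\Phi(x)\rangle,\qquad \langle v,Tv\rangle=\mathbb E\Big\|\int v(x)\,\psi'(z_x)\otimes\Phi(x)\,d\mu\Big\|^2. \tag{1}$$

The scale of a basis is $M=\sup\|\Phi\|^2\cdot\sup\|\psi'\|^2$, so $\|T\|\le M$.

We study infinite-width gradient descent on the squared loss, started from zero output, with target $f$ and step size $0<\eta\le1/\|T\|$. Its error and averaged error are

$$\mathcal E(t)=\|(I-\eta T)^tf\|^2,\qquad \bar{\mathcal E}(t)=\frac1t\sum_{j=0}^{t-1}\mathcal E(j)\ \ge\ \mathcal E(t).$$

When $\mu$ is uniform on $n$ points, $nT$ is the matrix $H^\infty$ of Eshtehardian et al. (2026). Up to normalization, $\mathcal E(t)$ is then the square of the main term in their Theorem 4.6. We estimate it through a standard variational bound, proved in Appendix A.

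**Lemma 2.1** (Variational Bounds). *For all $v\neq0$ and all $\theta$,*

$$\frac{|\langle f,v\rangle|^2}{\|v\|^2+2\eta t\langle v,Tv\rangle}\ \le\ \bar{\mathcal E}(t)\ \le\ 2\|f-J\theta\|^2+\frac{2\,\mathbb E\|\theta\|^2}{\eta t}.$$

## 3 A Kolmogorov-Arnold Theorem for the KAN Tangent Kernel

For $d=1$ our question is trivial: the basis $\varphi_1=f$, $\psi(z)=z$ learns a bounded target in one step. Sign initialization gives a positive answer in every dimension.

**Proposition 3.1** (Sign Initialization). *Let $w$ be uniform in $\{\pm1\}^{gd}$, with $g=2d+2$. There are fixed continuous inner maps with the following property. For every continuous $f$ with $\|f\|>0$, there are an outer map and a number $\lambda>0$ such that*

$$\mathcal E(t)\le(1-\eta\lambda)^{2t}\|f\|^2\qquad\text{and}\qquad\bar{\mathcal E}(t)\le\frac{C_d\|f\|_\infty^2}{\eta Mt}.$$

The proof, in Appendix A, arranges for a positive fraction of the neurons to start exactly at Kolmogorov's inner functions.

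## 4 Theoretical Analysis

**Assumption.** From now on $w\sim\mathcal N(0,\sigma^2I)$, with any $\sigma>0$.

### 4.1 A Label-Dependent Bound for All Bases

Let $d\ge3$, and let $f_{k,\xi}$ be the slice of $f$ obtained by fixing $x_k=\xi$. For $j\ne k$, view this slice as an integral kernel between $x_j$ and the remaining $d-2$ variables, and let $\|f_{k,\xi}\|_{(j)}$ be its operator norm. Define

$$\kappa(f)=\sum_k\sum_{j\ne k}\int\|f_{k,\xi}\|_{(j)}^2\,d\mu_k(\xi).$$

This quantity is small when the slices spread their energy over many singular values.

**Theorem 4.1** (Basis-Free Lower Bound). *Let $d\ge3$ and let $r\ge2$ be an integer. Suppose $f=f_0+f_1$, where $f_0\in V_1\otimes\dots\otimes V_d$ for subspaces $V_k\subset L^2(\mu_k)$ of dimension at most $r$. Then, for every basis and every $t\ge1$,*

$$\bar{\mathcal E}(t)\ \ge\ \frac{\|f_1\|^2-2r\,\kappa(f_1)}{1+C_d\,\eta Mt\;r^{1-d}\log^{2d}r},$$

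*where $C_d$ depends only on $d$.*

**Proof Sketch.** At each input, one coordinate has the largest inner features. If we fix that coordinate, its contribution to $z_x$ becomes a Gaussian bias as large as each of the other terms. Averaging over the bias removes the outer function and leaves a mixture of Gaussian kernels in the other $d-1$ coordinates. The mixture may involve arbitrarily many bandwidths, but a noncommutative maximal inequality controls all of them after $r$ directions are deleted from each coordinate. The two lemmas below carry out these steps, and Appendix B contains the full proof.

**Lemma 4.2** (One Projection for All Bandwidths). *Let $A$ be a measurable subset of $[0,1]$, carrying a measure of mass at most one. Let $\varphi:A\to\mathbb R^g$ be measurable with $\|\varphi\|\le1$. For $\tau\ge0$, let $G_\tau$ be the operator on $L^2(A)$ with kernel*

$$\big(1+\langle\varphi(x),\varphi(x')\rangle\big)\,e^{-\tau\|\varphi(x)-\varphi(x')\|^2}.$$

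*For every integer $r\ge2$ there is an orthogonal projection $Q$ of codimension at most $r$ such that, with an absolute constant $C$,*

$$\sup_{\tau\ge0}\|QG_\tau Q\|\le Cr^{-1}\log^2r. \tag{2}$$

**Lemma 4.3** (The Largest Coordinate Acts as a Bias). *Assume $\sigma=1$ and $\|\Phi\|,\|\psi'\|\le1$. Fix $x_k=\xi$ and put $\rho=\|\varphi_k(\xi)\|$. For $j\ne k$, let $A_j$ be a set on which $\|\varphi_j\|\le2\rho$, and let $Q_j$ be an orthogonal projection satisfying (2) for $\varphi_j$ on $A_j$. Then every $v$ in the range of $\bigotimes_{j\ne k}Q_j$ satisfies*

$$\mathbb E\Big\|\int v(y)\,\psi'(z_{(\xi,y)})\otimes\Phi(\xi,y)\,dy\Big\|^2\le C_d\,r^{1-d}(\log r)^{2d}\,\|v\|^2,$$

*where $dy$ denotes $\bigotimes_{j\ne k}\mu_j$.*

### 4.2 The Optimal Convergence Rate on Ridge Functions

Let $\mu$ be Lebesgue measure. Let $\varepsilon_0,\varepsilon_1,\dots$ be the Rudin-Shapiro signs. They satisfy $|\sum_{\nu<N}\varepsilon_\nu e^{i\nu u}|\le\sqrt{2N}$ for all real $u$ whenever $N$ is a power of two (Rudin, 1959). Let $B$ be the least power of two with $B\ge8d^2$. For $s>0$, put $N_l=B^l$, $c_l=l^{-2}N_l^{-s-1/2}$, and

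$$h_s(u)=\sum_{l\ge1}c_l\sum_{\nu=0}^{N_l-1}\varepsilon_\nu\cos\big(2\pi(N_l+\nu)u\big),\qquad f^{(s)}(x)=h_s(x_1+\dots+x_d). \tag{3}$$

The $l$-th block has degree below $2N_l$ and supremum at most $\sqrt2\,l^{-2}N_l^{-s}$. By Bernstein's inequality its $C^s$ norm is $O(l^{-2})$, so $h_s\in C^s$. Thus $f^{(s)}$ is a KAN of width one with linear inner functions.

**Theorem 4.4** (No Basis Escapes the Curse of Dimensionality). *Let $d\ge2$, $s>0$ and $f=f^{(s)}$. For every basis and step size there is $c>0$ such that*

$$\bar{\mathcal E}(t)\ge c\,t^{-2s/(d-1)}(\log t)^{-2d-4}\qquad\text{for all }t\ge2.$$

*For $d\ge3$ one may take $c=c_{d,s}/(1+\eta M)$, independently of $g$ and $\sigma$.*

For $d\ge3$ and $\eta\le1/M$, the bound therefore holds even if the basis is redesigned for each time horizon. The proof is in Appendix C.

**Theorem 4.5** (One Dimension Can Be Removed). *Let $d\ge2$ and $0<s\le\min\{1,(d-1)/2\}$. Let $f(x)=h(\sum_ka_k(x_k))$, where $h$ is $s$-Hölder and the $a_k$ are bounded and measurable. There is a basis with $g=1$, independent of $h$ and $s$, such that for every fixed step size*

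$$\bar{\mathcal E}(t)\le t^{-2s/(d-1)}\,e^{O(\sqrt{\log t})}.$$

**Proof Sketch.** With exponential inner functions, a common shift of all the exponents multiplies $z_x$ by a constant, whatever the value of $w$. A function that is periodic in $\log z$ ignores suitable shifts of this kind. We encode the inputs digit by digit so that these shifts move along level sets of $f$. At resolution $1/P$, the kernel then has about $P^{d-1}$ cells to distinguish instead of $P^d$. Appendix D gives the construction.

Let $\gamma^*(f)$ be the supremum of all $\gamma$ for which some basis and step size give $\mathcal E(t)=O(t^{-\gamma})$.

**Corollary 4.6** (Optimal Exponent). *If $0<s\le1$ and $2s<d-1$, then $\gamma^*(f^{(s)})=2s/(d-1)$.*

Indeed, $\mathcal E\le\bar{\mathcal E}$, and for $\gamma<1$ a bound $\mathcal E(t)=O(t^{-\gamma})$ implies the same bound for $\bar{\mathcal E}$.

## 5 A Finite Dataset

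The obstruction also appears on finite training sets.

**Setup.** Let $d\ge3$ and let $N\ge8d^2$ be prime. Let $\mu$ be uniform on the $n=N^d$ points $(i_1,\dots,i_d)/N$ with $0\le i_k<N$. Label each point by the Legendre symbol of $i_1+\dots+i_d$ modulo $N$.

**Results.** We have $\|f\|^2=1-1/N$. By the evaluation of Gauss sums, the nonzero Fourier coefficients of the Legendre symbol have modulus $N^{-1/2}$. These moduli are the singular values of every slice, so $\kappa(f)=d(d-1)/N$. Theorem 4.1, with $f_0=0$ and $r=\lfloor N/(4d^2)\rfloor$, shows that for every basis

$$\bar{\mathcal E}(t)\ge\tfrac14\qquad\text{whenever}\qquad\eta Mt\le c_d\,n^{1-1/d}/\log^{2d}n .$$

Under sign initialization, apply Proposition 3.1 to a continuous extension of the labels bounded by one. The averaged error then falls below $1/4$ once $\eta Mt$ exceeds a constant independent of $n$.

## 6 Comparison and Discussion

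Table 1 compares Theorem 4.4 with the closest earlier lower bounds.

**Table 1:** Scope of the lower bounds.

| Result | Model | Hard target |
|---|---|---|
| Barron (1993); E & Wojtowytsch (2021) | Fixed features or kernel | Chosen after the features |
| Ni et al. (2026) | Spline KANs, measured by parameter count | Worst case in a Sobolev ball |
| Abbe et al. (2025) | Gaussian-initialized ReLU network, noisy gradient descent | One fixed parity |
| Theorem 4.4 | Gaussian KAN-TK, every basis | One fixed width-one KAN |

The contrast between sign and Gaussian initialization was found by Abbe et al. (2025) for high-degree parities as $d\to\infty$. Their result is not confined to the kernel regime, but it fixes the activation and the input encoding. Ours optimizes over both and finds the exact exponent in fixed dimension.

The obstruction here does not come from the size of the network. A width-one spline KAN of sufficient degree with $G$ knots approximates $f^{(s)}$ with squared error $O(G^{-2s})$ in every dimension. Theorem 4.4 shows that no basis turns this dimension-free approximation exponent into a dimension-free exponent for lazy training from Gaussian initialization.

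**Remark 1** (Other Initializations). Suppose the density of $w$ is at most $C_0$ times that of some $\mathcal N(0,\sigma^2I)$. By (1), $T$ is at most $C_0$ times the Gaussian operator. Our lower bounds use only upper bounds on $\langle v,Tv\rangle$, so they persist with $C_0M$ in place of $M$. This covers uniform initialization and signs perturbed by Gaussian noise. Arbitrarily small noise therefore destroys the conclusion of Proposition 3.1.

**Remark 2** (Finite Width). Suppose $\psi''$ is bounded, and let $\Pi$ be the projection constructed in Appendix B.3. At initialization, $\mathbb E\|\nabla_\alpha\langle v,F_\alpha\rangle\|^2=\langle v,Tv\rangle$ for every width $m$. Take $v=\Pi f/\|\Pi f\|$ and apply Markov's inequality and Taylor's theorem. With probability at least $1-\delta$, every update $\Delta$ satisfies

$$\|f-(F_{\alpha+\Delta}-F_\alpha)\|\ge\|\Pi f\|-\|\Delta\|\sqrt{\|\Pi T\Pi\|/\delta}-C\|\Delta\|^2/\sqrt m,$$

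where $C$ depends on the basis. This inequality holds for the nonlinear network, whichever optimizer produces $\Delta$.

## 7 Conclusion

The Kolmogorov-Arnold theorem has a tangent-kernel version under sign initialization, and this version fails under Gaussian initialization. For Hölder ridge targets, the best Gaussian KAN-TK has worst-case effective dimension $d-1$.

The lower bounds cover the shared smooth bases used in practice. The two constructions use irregular bases that differ between edges, and they serve to locate the theoretical limit. We have not determined the optimal exponent for $s>1$, or for a shared smooth basis. It also remains open whether general Hölder targets can gain the one dimension that ridge targets gain.

## A Proofs of Lemma 2.1 and Proposition 3.1

### A.1 Proof of Lemma 2.1

For $x\in(0,1]$ put $y=2x-x^2\in[x,2x]$. Then $\frac1t\sum_{j<t}(1-x)^{2j}=\frac{1-(1-y)^t}{ty}$. This is at least $1/(1+2tx)$, because $(1-y)^t\le1/(1+ty)$. It is at most $\min\{1,1/(tx)\}\le2/(1+tx)$. Both bounds also hold at $x=0$. The spectral theorem gives

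$$\langle f,(I+2\eta tT)^{-1}f\rangle\le\bar{\mathcal E}(t)\le2\langle f,(I+\eta tT)^{-1}f\rangle .$$

The lower bound follows by Cauchy-Schwarz. The upper bound follows from the ridge regression identity

$$\langle f,(I+\eta tJJ^*)^{-1}f\rangle=\min_\theta\Big\{\|f-J\theta\|^2+\frac{\mathbb E\|\theta\|^2}{\eta t}\Big\}.\qquad\square$$

### A.2 Proof of Proposition 3.1

Kolmogorov's theorem provides fixed continuous functions $\phi_{qk}$ such that every continuous $f$ can be written as $\sum_{q=1}^{2d+1}H_q(\sum_k\phi_{qk}(x_k))$ with continuous $H_q$. Only the values of $H_q$ on a fixed compact interval matter, and we extend $H_q$ by constants outside it. By the open mapping theorem we may take $\|H_q\|_\infty\le C_d\|f\|_\infty$.

Let $e_1,\dots,e_g$ be the standard basis of $\mathbb R^g$. The sign vectors $u_q=\mathbf 1-2e_q$ are linearly independent, since $g\ne2$. Define $\varphi_k$ by

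$$\langle u_q,\varphi_k\rangle=\phi_{qk}\quad(q<g),\qquad\langle u_g,\varphi_k\rangle=1/d .$$

Take $\psi_q'=H_q$ for $q<g$ and $\psi_g=0$. Put $w^{(q)}=(u_q,\dots,u_q)$, so that $\langle w^{(g)},\Phi\rangle\equiv1$.

Let $\theta(w^{(q)})=2^{gd}\,e_q\otimes w^{(g)}$ for $q<g$, and let $\theta=0$ elsewhere. Then $J\theta=f$, $\mathbb E\|\theta\|^2\le C_d$ and $M\le C_d\|f\|_\infty^2$. Lemma 2.1 gives the second claim. Since $w$ takes finitely many values, $T$ has finite rank and the same range as $J$. The first claim follows, with $\lambda$ the least positive eigenvalue of $T$. $\square$

## B Proof of Theorem 4.1

We use Yeadon's maximal ergodic inequality (Yeadon, 1977). The following is Lemma 1.2 of Junge & Xu (2007) for the algebra of all bounded operators on a Hilbert space.

> Let $\mathcal S$ be a positive linear map on bounded operators that increases neither the operator norm nor the trace of a positive operator. For every positive trace-class $Y$ and every $\lambda>0$, there is an orthogonal projection $Q$ with $\operatorname{tr}(I-Q)\le\operatorname{tr}(Y)/\lambda$ and $\|Q\,\frac1n\sum_{i=0}^{n-1}\mathcal S^i(Y)\,Q\|\le\lambda$ for all $n\ge1$.

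### B.1 Proof of Lemma 4.2

**Step 1: Controlling averages over the bandwidth.** Let $\zeta\sim\mathcal N(0,I_g)$, let $U_\tau$ be multiplication by $\exp(i\sqrt{2\tau}\langle\zeta,\varphi\rangle)$, and set $\mathcal S_\tau(Y)=\mathbb E\,U_\tau YU_\tau^*$. This map is positive, contractive and trace preserving. It multiplies integral kernels by $e^{-\tau\|\varphi(x)-\varphi(x')\|^2}$, so $\mathcal S_\tau(G_b)=G_{b+\tau}$. In particular, every $G_\tau$ is positive with trace at most $2$.

Apply Yeadon's inequality with $\mathcal S=\mathcal S_{1/r}$, $Y=r\int_0^{1/r}G_\tau\,d\tau$ and $\lambda=2/r$. The resulting $Q$ has codimension at most $r$. Fix a unit vector $v$ in its range and put $p(\tau)=\langle v,G_\tau v\rangle\ge0$. The mean of $p$ over each interval $[0,n/r]$ is at most $2/r$. Hence

$$\int_0^bp(\tau)\,d\tau\le4b/r\qquad(b\ge1/r). \tag{4}$$

**Step 2: Passing to individual bandwidths.** Differentiating the kernel gives $|p'|\le8$ on $[0,\infty)$. Therefore $p(\tau)\le10/r$ for $\tau\le1/r$.

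Now let $\tau>1/r$. The function $p$ is entire, and $|p|\le2$ on the closed right half-plane. Let $q$ be its Taylor polynomial at $\tau$ of degree $D=\lceil\log_2r\rceil$. Cauchy's estimates give $|p-q|\le2^{1-D}\le2/r$ on $\mathcal I=[\tau/2,3\tau/2]$. By (4), the mean of $|q|$ over $\mathcal I$ is at most $8/r$.

Markov's polynomial inequality gives $\max_{\mathcal I}|q'|\le(2D^2/\tau)\max_{\mathcal I}|q|$. So $|q|$ is at least half its maximum on a subinterval of length $\tau/(4D^2)$. Consequently

$$p(\tau)=q(\tau)\le8D^2\cdot8/r.\qquad\square$$

### B.2 Proof of Lemma 4.3

The argument uses a random bias to produce a translation-invariant kernel, as in random Fourier features (Rahimi & Recht, 2007).

If $\rho=0$, then $\Phi$ vanishes on the domain of integration and there is nothing to prove. Otherwise write $z_{(\xi,y)}=b+z'_y$, where $b\sim\mathcal N(0,\rho^2)$ is independent of the process $z'_y=\sum_{j\ne k}\langle w_j,\varphi_j(y_j)\rangle$. For a bounded map $\chi:\mathbb R\to\mathbb R^g$, let $\mathcal Q(\chi)$ be the expectation in the lemma with $\chi$ in place of $\psi'$.

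**Step 1: Truncation.** Put $U=\rho d\sqrt{8\log r}$ and $\chi=\psi'\mathbf 1_{[-U,U]}$. The variance of $z_{(\xi,y)}$ is at most $4d\rho^2$, so $\mathbb P(|z_{(\xi,y)}|>U)\le2r^{-d}$. By Cauchy-Schwarz,

$$\mathcal Q(\psi'-\chi)\le2r^{-d}\|v\|^2.$$

**Step 2: Averaging over the bias.** The density of $b$ is at most $1/\rho$. Replace it by this constant and apply Plancherel's theorem in $b$. With the unitary Fourier transform,

$$\mathcal Q(\chi)\le\frac1\rho\int_{\mathbb R}\|\hat\chi(\omega)\|^2\;\mathbb E\Big\|\int v(y)e^{i\omega z_y'}\Phi(\xi,y)\,dy\Big\|^2d\omega .$$

The inner expectation is the quadratic form, evaluated at $v$, of the kernel

$$\Big(\rho^2+\sum_{j\ne k}\langle\varphi_j(y_j),\varphi_j(y_j')\rangle\Big)\prod_{j\ne k}e^{-\omega^2\|\varphi_j(y_j)-\varphi_j(y_j')\|^2/2}.$$

Expand $\prod_{j\ne k}(1+\langle\varphi_j(y_j),\varphi_j(y_j')\rangle)$ and use $\rho\le1$. The Schur product theorem shows that this kernel is at most $\bigotimes_{j\ne k}G^{(j)}_{\omega^2/2}$ in the positive semidefinite order, where $G^{(j)}$ is the family of Lemma 4.2 for $\varphi_j$. By (2), the inner expectation is at most $(Cr^{-1}\log^2r)^{d-1}\|v\|^2$ for every $\omega$.

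Finally, $\rho^{-1}\int\|\hat\chi\|^2\le2U/\rho=2d\sqrt{8\log r}$. The lemma follows from $\mathcal Q(\psi')\le2\mathcal Q(\chi)+2\mathcal Q(\psi'-\chi)$. $\square$

### B.3 Proof of Theorem 4.1

**Step 1: Normalization.** The case $M=0$ is trivial. Otherwise let $b_0=\sup\|\Phi\|$. Replace $\Phi$ by $\Phi/b_0$, $w$ by $w/\sigma$, and $\psi'(u)$ by $\psi'(\sigma b_0u)/\sup\|\psi'\|$. This divides $T$ by $M$. After replacing $\eta$ by $\eta M$, we may assume $\sigma=1$ and $\|\Phi\|,\|\psi'\|\le1$.

**Step 2: Partitioning the inputs.** Define $\ell_j(x_j)=\lceil\log_2\|\varphi_j(x_j)\|\rceil$, allowing the value $-\infty$. The *leader* of $x$ is the first index that maximizes $\ell_j(x_j)$. The inputs with leader $k$ and $\ell_k=\ell$ form a box $\prod_jA_j$, where

$$A_k=\{\ell_k=\ell\},\qquad A_j=\{\ell_j<\ell\}\ \ (j<k),\qquad A_j=\{\ell_j\le\ell\}\ \ (j>k).$$

These countably many boxes partition the cube. On each of them, $\|\varphi_j(x_j)\|\le2\|\varphi_k(x_k)\|$.

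**Step 3: Defining the projection.** For each box and each $j\ne k$, take the range of the projection that Lemma 4.2 gives on $A_j$. Intersect it with the orthogonal complement of $V_j|_{A_j}$, and let $Q_j$ project onto the intersection. Then $Q_j$ satisfies (2) and has codimension at most $2r$.

Let $\Pi$ be the direct sum over all boxes of $I\otimes\bigotimes_{j\ne k}Q_j$, with $I$ acting on the leading coordinate. This is an orthogonal projection on $L^2(\mu)$, and $\Pi f_0=0$.

**Step 4: The kernel is small on the range.** Let $\Lambda=C_dr^{1-d}\log^{2d}r$ be the bound in Lemma 4.3. For $v=\Pi v$, let $v^k$ be its restriction to the inputs with leader $k$. A value $x_k=\xi$ belongs to just one box with leader $k$, so Lemma 4.3 applies to almost every slice $v^k_{k,\xi}$. By (1) and Minkowski's inequality,

$$\langle v,Tv\rangle^{1/2}\le\sqrt\Lambda\sum_k\int\|v^k_{k,\xi}\|\,d\mu_k(\xi)\le\sqrt\Lambda\sum_k\|v^k\|\le\sqrt{d\Lambda}\,\|v\| .$$

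**Step 5: The projection retains the target.** On each box the $Q_j$ commute, so $I-\Pi\preceq\sum_{j\ne k}(I-Q_j)$ there. If $P$ is a projection of rank at most $2r$, then $\|PZ\|_{\mathrm{HS}}^2\le2r\|Z\|_{\mathrm{op}}^2$ for every operator $Z$. Restricting a kernel to a product set does not increase its operator norm. Each box therefore contributes at most

$$2r\sum_{j\ne k}\int_{A_k}\|(f_1)_{k,\xi}\|_{(j)}^2\,d\mu_k(\xi)$$

to $\|f_1-\Pi f_1\|^2$. For fixed $k$, the sets $A_k$ of different boxes are disjoint. Summing over the boxes gives

$$\|\Pi f\|^2=\|\Pi f_1\|^2\ge\|f_1\|^2-2r\kappa(f_1).$$

If $\Pi f=0$, the theorem is trivial. Otherwise Lemma 2.1 with $v=\Pi f$ gives $\bar{\mathcal E}(t)\ge\|\Pi f\|^2/(1+2d\Lambda\eta t)$, as required. $\square$

## C Proof of Theorem 4.4

**Step 1: Splitting the target.** Let $l\ge2$ be the least index with $N_l^{d-1}\ge t$. Then $N_l\le B^2t^{1/(d-1)}$ and $l=O(\log t)$, so

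$$W:=c_l^2N_l=l^{-4}N_l^{-2s}\ge c_{d,s}\,t^{-2s/(d-1)}(\log t)^{-4}.$$

Let $f_0$ consist of the blocks in (3) with index below $l$, and let $f_1=f-f_0$. Put $r=4N_l/B$. Then $f_0\in V^{\otimes d}$, where $V$ is spanned by $e^{2\pi i\nu x}$ with $|\nu|<2N_{l-1}$, and $\dim V\le r$.

We can write $f_1=\sum_\nu b_\nu\prod_ke^{2\pi i\nu x_k}$, where

$$|b_\nu|\le c_l/2,\qquad\|f_1\|^2\ge W/2,\qquad\|f_1\|_\infty^2\le C_sW. \tag{5}$$

The last estimate follows by summing the Rudin-Shapiro bounds over the blocks.

**Step 2: The case $d\ge3$.** Up to unimodular factors, this expansion is a singular value decomposition of every slice of $f_1$. Hence $\kappa(f_1)\le d^2c_l^2/4$, and

$$2r\kappa(f_1)\le2d^2W/B\le W/4.$$

Also $tr^{1-d}\le B^{d-1}$. Theorem 4.1 gives $\bar{\mathcal E}(t)\ge(W/4)/(1+C_d\eta M\log^{2d}t)$, which proves the claim.

**Step 3: A kernel estimate for $d=2$.** Normalize as in Appendix B.3. Constants may now depend on the basis. Let $A_j$ be the set on which either $\varphi_j=0$ or $\|\varphi_j\|\ge\epsilon$. Fix $\epsilon>0$, independently of $t$, so that $A=A_1\times A_2$ has measure at least $1-1/(8C_s)$.

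We claim that for $v$ supported on $A$ and $L\ge1$,

$$\langle v,Tv\rangle\le C\big(L^2\|v\|_{\mathrm{op}}^2+e^{-L}\|v\|^2\big), \tag{6}$$

where $\|v\|_{\mathrm{op}}$ is the operator norm of $v$ as a kernel between $x_1$ and $x_2$.

Write $w_j=e^{R_j}\hat w_j$ with $\|\hat w_j\|=1$. The variables $R_1,R_2,\hat w_1,\hat w_2$ are independent, and each $R_j$ has a bounded density. Write

$$\langle\hat w_j,\varphi_j(x_j)\rangle=\varsigma_j(x_j)\,e^{p_j(x_j)},\qquad\varsigma_j\in\{0,\pm1\},$$

with $p_j=0$ when $\varsigma_j=0$. Then $z_x=\sum_j\varsigma_je^{R_j+p_j}$.

For $x_j\in A_j$, the variable $e^{R_j+p_j}$ is either $\|w_j\|$ or, almost surely, the modulus of a centered Gaussian with standard deviation in $[\epsilon,1]$. So $\mathbb P(|R_j+p_j|>L)\le Ce^{-L}$. By Cauchy-Schwarz, the part of the integral in (1) on which some $|R_j+p_j|$ exceeds $L$ has mean square at most $Ce^{-L}\|v\|^2$.

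Split the rest into nine parts according to the value $(\iota_1,\iota_2)$ of $(\varsigma_1,\varsigma_2)$. For each part, put

$$\chi(u_1,u_2)=\psi'(\iota_1e^{u_1}+\iota_2e^{u_2})\,\mathbf 1_{[-L,L]^2}(u_1,u_2).$$

Condition on $\hat w_1,\hat w_2$, bound the density of $(R_1,R_2)$ by a constant, and apply Plancherel's theorem. The conditional mean square of this part is at most

$$C\int_{\mathbb R^2}\|\hat\chi(\omega)\|^2\,\Big\|\int v(x)\,\Phi(x)\prod_{j=1}^2\mathbf 1_{\{\varsigma_j(x_j)=\iota_j\}}e^{i\omega_jp_j(x_j)}\,dx\Big\|^2d\omega .$$

Each component $\Phi_i$ depends on one variable only. The inner squared norm is therefore at most $\|v\|_{\mathrm{op}}^2\sum_i\|\Phi_i\|_{L^2}^2\le\|v\|_{\mathrm{op}}^2$. Since $\int\|\hat\chi\|^2\le4L^2$, this proves (6).

**Step 4: The case $d=2$.** Let $Q$ project $L^2(A_1)$ onto the orthogonal complement of $V|_{A_1}$, and put

$$v=(Q\otimes I)(f\mathbf 1_A)=(Q\otimes I)(f_1\mathbf 1_A).$$

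By (5), and since $B=32$,

$$\langle f,v\rangle=\|v\|^2\ge\frac W2-\frac W8-\frac{rc_l^2}4\ge\frac W4,\qquad\|v\|_{\mathrm{op}}^2\le\frac{c_l^2}4\le\frac{\|v\|^2}{N_l}.$$

Taking $L=\log N_l$ in (6) gives $t\langle v,Tv\rangle\le C(\log t)^2\|v\|^2$. Lemma 2.1 then yields $\bar{\mathcal E}(t)\ge cW/\log^2t$. $\square$

## D Proof of Theorem 4.5

Spreading digits over separated scales is a classical device in superposition theorems (Sprecher, 1965; Schmidt-Hieber, 2021). Here it is used to create a scaling symmetry that survives random weights. Implicit constants may depend on $d,s,\sigma,\eta,h$ and the $a_k$.

**Step 1: Digits and cells.** Put $b_k=\frac12+\gamma a_k$ for $k<d$ and $b_d=\frac12-\gamma a_d/(d-1)$. Choose $\gamma>0$ so small that all $b_k$ take values in $[0,1)$. Since $\sum_{k<d}(b_k-b_d)=\gamma\sum_ka_k$, the target is an $s$-Hölder function of $\sum_{k<d}(b_k-b_d)$.

Let $P_l=2^{l^2}$ and $q_l=P_l/P_{l-1}=2^{2l-1}$. Expand $b\in[0,1)$ as $\sum_{l\ge1}D_l(b)/P_l$, with integer digits $0\le D_l(b)<q_l$. Two inputs lie in the same *cell of level $l$* if they have the same differences

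$$D_i(b_k)-D_i(b_d),\qquad i\le l,\ k<d .$$

These partitions are nested, and level $l$ has at most $R_l=(2^lP_l)^{d-1}$ cells. On each cell, $\sum_{k<d}(b_k-b_d)$ varies by at most $2d/P_l$. Hence there is a function $f_{[l]}$, constant on the cells of level $l$, with $\|f-f_{[l]}\|_\infty=O(P_l^{-s})$.

**Step 2: Oscillating features.** Let $\Omega=[1,2]^d$. For $v\in[1,e]^d$, define $\mathsf c_{\omega,v}\in L^2(\Omega,dw)$ by

$$\mathsf c_{\omega,v}(w)=\sqrt2\cos(\omega\log\langle w,v\rangle).$$

A nonconstant real-analytic function on $\Omega$ has a nonzero gradient almost everywhere, so it pushes Lebesgue measure forward to an absolutely continuous measure. Apply the Riemann-Lebesgue lemma to the phases $\log\langle w,v\rangle$ and $\log\langle w,v\rangle\pm\log\langle w,v'\rangle$. As $\omega\to\infty$,

$$\mathsf c_{\omega,v}\to0\text{ weakly},\qquad\|\mathsf c_{\omega,v}\|\to1,\qquad\langle\mathsf c_{\omega,v},\mathsf c_{\omega,v'}\rangle\to0\ \text{ if }v,v'\text{ are not parallel}. \tag{7}$$

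**Step 3: Choosing the scales.** Let $\delta_l=2^{-l^5}$ and $\epsilon_1=1/2$. We choose positive numbers $\omega_1,\epsilon_2,\omega_2,\dots$ in this order. Each $\epsilon_{l+1}$ is chosen so that

$$\epsilon_l/\epsilon_{l+1}\in\mathbb N,\qquad q_{l+1}\epsilon_{l+1}\le\min\{\epsilon_l/4,\ \delta_l/(2\omega_l)\}.$$

Summing a geometric series gives

$$\sum_{i>l}q_i\epsilon_i<\min\{\epsilon_l/2,\ \delta_l/\omega_l\}. \tag{8}$$

To choose $\omega_l$, put $u_l(b)=\sum_{i\le l}\epsilon_iD_i(b)$ and $\Phi_l(x)=(e^{u_l(b_k(x_k))})_{k\le d}$. This vector takes finitely many values in $[1,e]^d$.

By (8), a sum $\sum_{i\le l}j_i\epsilon_i$ with integers $|j_i|<2q_i$ vanishes only if every $j_i$ does. So $\Phi_l(x)$ and $\Phi_l(x')$ are parallel exactly when $x$ and $x'$ share a cell of level $l$. In that case the logarithm of their ratio lies in $\epsilon_l\mathbb Z$. For $\omega_l\in(2\pi/\epsilon_l)\mathbb N$, the function $e_S=\mathsf c_{\omega_l,\Phi_l(x)}$ therefore depends only on the cell $S$ containing $x$.

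By (7), we can take such an $\omega_l$ so large that all cells $S,S'$ of level $l$ satisfy

$$|\langle e_S,e_{S'}\rangle-\mathbf 1_{\{S=S'\}}|\le\delta_l,\qquad|\langle e_S,\mathsf c_{\omega_i,v}\rangle|\le\delta_l\quad(i<l,\ v\in[1,e]^d). \tag{9}$$

The second bound can be made uniform in $v$ because the functions $\mathsf c_{\omega_i,v}$ with $i<l$ form a compact subset of $L^2(\Omega)$.

**Step 4: The basis.** Let $u=\lim_lu_l$, which takes values in $[0,1]$. Define

$$\varphi_k(x_k)=e^{u(b_k(x_k))},\qquad\psi'(z)=\frac{\sqrt2}{z}\sum_{i\ge1}\frac{\cos(\omega_i\log z)}{i^2}\quad(z\ge1),$$

and set $\psi'(z)=\psi'(1)$ for $z<1$. Then $\psi'$ is bounded and continuous.

Since the entries of $w\in\Omega$ are positive, (8) gives $\|\mathsf c_{\omega_i,\Phi(x)}-\mathsf c_{\omega_i,\Phi_i(x)}\|_\infty\le\sqrt2\,\delta_i$. It follows that, for every cell $S$ of level $l$, every $i$ and every $x$,

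$$\big|\langle e_S,\mathsf c_{\omega_i,\Phi(x)}\rangle-\mathbf 1_{\{i=l,\ x\in S\}}\big|\le3\delta_l. \tag{10}$$

For $i<l$ this is the second bound in (9). For $i\ge l$, replace $\Phi$ by $\Phi_i$ at a cost of $2\delta_i$, and apply (9) at level $i$.

Let $p$ be the density of $w$. Given $\Gamma\in L^2(\Omega)$, set $\theta(w)=\Gamma(w)\mathbf 1_\Omega(w)\,w/p(w)$. Then $\mathbb E\|\theta\|^2=O(\|\Gamma\|^2)$, and

$$(J\theta)(x)=\int_\Omega\Gamma(w)\,z_x\psi'(z_x)\,dw=\sum_{i\ge1}i^{-2}\langle\Gamma,\mathsf c_{\omega_i,\Phi(x)}\rangle. \tag{11}$$

**Step 5: Approximating the target.** Fix $L$ and let $l_0=\lceil\sqrt L\rceil$. Put $\Delta_{l_0}=f_{[l_0]}$ and $\Delta_l=f_{[l]}-f_{[l-1]}$ for $l>l_0$. Each $\Delta_l$ is constant on the cells of level $l$. Take

$$\Gamma=\sum_{l=l_0}^Ll^2\sum_{S\text{ of level }l}\Delta_l(S)\,e_S .$$

By (10) and (11), $\|J\theta-f_{[L]}\|_\infty=O(L^3R_L\delta_{l_0})$. Since $R_L=2^{O(L^2)}$ and $\delta_{l_0}\le2^{-L^{5/2}}$, we obtain

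$$\|f-J\theta\|=O(P_L^{-s}).$$

By (9), the Gram matrix of the $e_S$ of level $l$ has norm at most $1+R_l\delta_l=O(1)$. The inner sum at level $l$ therefore has squared norm $O(R_l\|\Delta_l\|_\infty^2)$. For $l=l_0$ this is $2^{O(L)}$. For $l>l_0$ it is

$$O(R_lP_{l-1}^{-2s})\le2^{O(L)}P_L^{\,d-1-2s},$$

where we used $2s\le d-1$. The triangle inequality gives $\mathbb E\|\theta\|^2\le2^{O(L)}P_L^{\,d-1-2s}$.

**Step 6: Final bound.** Choose the least $L$ with $P_L^{\,d-1}\ge t$. Then $L=O(\sqrt{\log t})$ and $P_L^{\,d-1}\le2^{O(L)}t$. By Lemma 2.1,

$$\bar{\mathcal E}(t)\le2^{O(L)}P_L^{-2s}\le t^{-2s/(d-1)}e^{O(\sqrt{\log t})}.\qquad\square$$
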